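# What Ranked Votes on Social Networks Reveal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranked votes cast on an unknown social network are known to reveal the true ranking of the alternatives. We ask what else they reveal about the underlying qualities, and give an exact answer, up to sets of measure zero, for the independent conversations model with Gaussian noise. On networks of average degree $o(\log n)$, a function of the qualities can be recovered if and only if it is determined by the *order of the gaps* between alternatives. In particular, committees of two can be ranked by total quality, whereas committees of three (out of six or more alternatives) cannot. The impossibility applies to every rule, even on trees with known noise. Only the ranking survives if the average degree may be logarithmic, if the variances may be slightly unequal, or if ballots leave three alternatives unranked.

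## 1 Introduction

When votes are regarded as noisy evidence about an objective truth, an election becomes a measuring instrument, and one would like to know what it can measure. Procaccia, Shah, and Sodomka [2015] study this issue for voters who talk to one another. In their model every alternative has a true quality, every edge of a social network carries an independent noisy estimate of these qualities, and every voter ranks the alternatives after averaging the estimates on her edges. They show that many voting rules find the true ranking in large elections without knowing the network.

The ground truth in this model, however, is a vector of numbers, and many decisions depend on more than their order. Is the winner's lead larger than the gap between second and third place? Which of two proposed committees has greater total quality? Is a middling alternative better than a lottery between a good one and a bad one? If all voters were independent and equally accurate, the qualities could be estimated up to location and scale, which would settle all of these questions. On a network, a voter's accuracy depends on her degree, and the degrees are hidden. A change in the qualities might therefore be masked by a change in the network. Our goal is to

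> *... determine exactly which questions about the true qualities can be answered from the votes when the social network is unknown.*

**Our Model and Results.** We adopt the model of Procaccia et al. [2015], but allow the target to be any function of the true qualities. We call it *recoverable* if some rule converges to it as the network grows, for almost every quality vector.

Our main result (Theorem 2) concerns equal variances and networks with $n$ voters and average degree $o(\log n)$. It states that a function is recoverable if and only if it is almost everywhere determined by the order of the differences $\mu_a-\mu_b$ between true qualities. With $m$ alternatives, it follows that committees of size $s$ can be ranked exactly when $\min(s,m-s)\le 2$. It also follows that an alternative can be compared with a lottery over two others exactly when the lottery is fair.

We then locate the limits of this phenomenon. The bound $o(\log n)$ is sharp: beyond it, only the ranking can be recovered (Theorem 3). We characterize what is recoverable from top-$k$ ballots for every $k$ (Theorem 4). Finally, an arbitrarily small uncertainty about the variances of the alternatives again leaves only the ranking (Theorem 5).

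The negative results rest on one geometric principle (Theorem 1), which holds for every ballot based on finitely many linear comparisons. A recoverable function can change its value only across a hyperplane whose reflection negates some nonzero function of the ballot.

## 2 Related Work

The closest paper is that of Procaccia et al. [2015]. It extends the independent conversations model of Conitzer [2013] to many alternatives, and uses the notion of accuracy in the limit from Caragiannis et al. [2013]. Later work on learning a ground truth under social influence considers a binary truth [Doucette et al., 2019; Braha and de Aguiar, 2026] or a true ranking [Haddadan and Gao, 2026]. To our knowledge, the set of recoverable functions has not been studied.

Statistically, the vote of a random voter follows a mixture of Thurstone [1927] models with a common mean and different noise scales. Jin et al. [2020] study user-specific scales and estimate them jointly with the qualities, from multiple pairwise comparisons per user. We observe one ballot per voter. Mixtures of ranking models can be unidentifiable when they have many components, and generically identifiable when they have few [Zhao et al., 2018; Zhang et al., 2022]. Those results let each component have its own qualities, and ask whether *all* parameters are identified. We describe what remains identified when they are not.

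The order of the gaps is the *ordered metric scale* of Coombs [1950], and the associated hyperplanes include the mid-hyperplane arrangement of Kamiya et al. [2004]. The idea that choice probabilities order utility differences is classical [Debreu, 1958], and the positive half of Theorem 2 adapts it to networks. Our main contribution is the converse, which shows that the entire profile reveals nothing further.

The proof uses three existing ideas. The first is the recursive differentiation of Gaussian cone probabilities [Plackett, 1954; Koyama and Takemura, 2015]. The second is the linear independence of iterated integrals [Chen, 1977], for which we follow the argument of Deneufchâtel et al. [2011]. The third is a reflection principle, familiar from spherical means [Courant and Hilbert, 1962]. Appendix A proves the versions we need.

## 3 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives. All hyperplanes in this paper pass through the origin. An *arrangement* is a finite set of hyperplanes, and its *chambers* are the connected components of the complement of their union. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\mathrm{TV}$ for total variation distance. "Almost everywhere" (a.e.) refers to Lebesgue measure.

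For $x\in\mathbb R^A$ and nonempty $S\subseteq A$, let $\bar x_S$ be the average of $x$ over $S$. For disjoint $S,T\subseteq A$ with $|S|,|T|\in\{1,2\}$, define the *gap hyperplane* $H_{S,T}=\{x:\bar x_S=\bar x_T\}$. There are three types, where $a,b,c,d$ are distinct:

- *Type I:* $x_a=x_b$.
- *Type II:* $x_a+x_b=x_c+x_d$.
- *Type III:* $x_a+x_b=2x_c$.

The *gap order* of $x$ is the weak order of the differences $x_a-x_b$ over ordered pairs $a\ne b$. Knowing it is equivalent to knowing the sign of $\bar x_S-\bar x_T$ for every gap hyperplane.

A function $q$ on $\mathbb R^A$ is *determined by* an arrangement if it is a.e. constant on each chamber. We say that $q$ is *determined by the ranking* if this holds for the hyperplanes of type I, and *determined by the gap order* if it holds for all gap hyperplanes.

Call $q$ *flat* at $x$ if it is a.e. constant on a neighborhood of $x$.

**Fact 1.** *Let $C$ be open and convex. If $q$ is flat at every point of $C$ outside a finite union of subspaces of codimension at least two, then $q$ is a.e. constant on $C$.*

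Indeed, removing these subspaces leaves a connected open subset of full measure in $C$. The local value of $q$ is locally constant there, hence constant, and countably many of the neighborhoods cover this subset.

## 4 Our Model

The first two components below come from Procaccia et al. [2015]. The last two generalize their ballots and their objective.

- *Quality estimates.* The true qualities form a vector $\mu\in\mathbb R^A$. The $n$ voters are the vertices of a simple graph with no isolated vertex. Each edge $e$ carries estimates $X_{e,a}\sim\mathcal N(\mu_a,\nu_a^2)$ with $\nu_a>0$, independently over edges and alternatives.

- *Aggregation rules.* A voter $v$ of degree $d_v$ puts nonnegative weights $w_v(e)$, summing to one, on her edges. She forms the vector $Y_v=\sum_e w_v(e)X_e$. The weights are *uniform* if they all equal $1/d_v$. A *network* is a graph together with weights.

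- *Ballots.* A *format* consists of an arrangement $\mathcal H$ in $\mathbb R^A$ and a map $\beta$ from its chambers onto a set $\mathcal B$ of ballots. Voter $v$ submits $\beta(Y_v)$, the ballot of the chamber containing $Y_v$. For *top-$k$ ballots*, $\mathcal H$ consists of the hyperplanes of type I, and $\beta$ lists the best $k$ alternatives in order. *Complete rankings* are the case $k=m-1$.

- *Queries and rules.* A *query* $q$ maps $\mathbb R^A$ to a metric space, with finite sets given the discrete metric. A *rule* maps profiles of ballots to that space. It may be randomized and need not be anonymous, but it does not see the network. It is *accurate in the limit at $\mu$* on a class of networks if its output converges in probability to $q(\mu)$ along every sequence of networks in the class with $n\to\infty$. Equivalently, the convergence is uniform over the class. The query is *recoverable* on the class if some rule is accurate in the limit at almost every $\mu$.

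Except in Section 7, the rule may depend on the variances. For $D:\mathbb N\to[2,\infty)$, let $\mathcal G_D$ be the class of networks with average degree at most $D(n)$. Let $\mathcal T\subseteq\mathcal G_D$ be the class of trees with uniform weights.

We use one consequence of Theorems 1 and 3 of Procaccia et al. [2015]. With complete rankings, uniform weights, distinct qualities, and any fixed variances, pairwise majority agrees with the true ranking with probability tending to one, along every sequence of networks with $n\to\infty$.

Equip $\mathbb R^A$ with the inner product $\langle x,y\rangle=\sum_a x_ay_a/\nu_a^2$. Normals, reflections, and volumes refer to this inner product. Let $Z$ be the corresponding standard Gaussian vector, with density $\gamma$. Let $P(x)\in\mathbb R^{\mathcal B}$ be the distribution of $\beta(x+Z)$. Because chambers are cones, the ballot of voter $v$ has distribution

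$$P(t_v\mu),\qquad t_v=\Big(\sum_e w_v(e)^2\Big)^{-1/2}\in[1,\sqrt{d_v}], \tag{1}$$

and $t_v=\sqrt{d_v}$ under uniform weights.

## 5 Arbitrary Ballots

Fix any format and any variances. A *score* is a function $f:\mathcal B\to\mathbb R$, which we also view as a function on $\mathbb R^A$ that is constant on chambers. For bounded measurable $f$, put

$$u_f(x)=\mathbb E[f(x+Z)].$$

The function $e^{\|x\|^2/2}u_f(x)$ is the Laplace transform of $f\gamma$. Hence $u_f$ is entire, and $u_f\equiv0$ only if $f=0$ a.e.

Call a hyperplane a *mirror* if the reflection $R$ in it satisfies $f\circ R=-f$ a.e. for some nonzero score $f$. We first show that there are only finitely many mirrors.

Choose a unit normal $z_H$ for each $H\in\mathcal H$. For $y\in H$ on no other hyperplane of $\mathcal H$, let $f_H(y)$ be the jump of $f$ at $y$ in direction $z_H$. The divergence theorem, applied to each chamber, gives the distributional gradient

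$$\nabla f=\sum_{H\in\mathcal H}z_H\,f_H\,dS_H, \tag{2}$$

where $dS_H$ is surface measure on $H$. Let $J(f)=\{H\in\mathcal H:f_H\not\equiv0\}$.

**Lemma 1.** *Let $R$ be the reflection in a mirror, and let $f$ be a nonzero score with $f\circ R=-f$ a.e. Then $R$ permutes $J(f)$, and the mirror has a nonzero normal of the form $z_H\pm z_{H'}$ with $H,H'\in\mathcal H$.*

*Proof.* By Equation (2), $J(f)$ consists of the hyperplanes that meet the support of $\nabla f$ in a set with nonempty relative interior. That support is invariant under $R$, so $R$ permutes $J(f)$.

Suppose $Rz_H=z_H$ for every $H\in J(f)$. By Equation (2), the derivative of $f$ normal to the mirror vanishes. Then $f\circ R=f$ a.e., forcing $f=0$. Thus $Rz_H\neq z_H$ for some $H\in J(f)$. The vector $z_H-Rz_H$ is normal to the mirror, and $Rz_H=\pm z_{H'}$ for $H'=RH$. ∎

Call $\mu$ *regular* if the vectors $P(\sqrt d\,\mu)$, $d=1,2,\dots$, span $\mathbb R^{\mathcal B}$. Near a regular point, any small change in the qualities can be hidden.

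**Lemma 2.** *Let $\mu^0$ be regular. There are a neighborhood $O$ of $\mu^0$ and distributions $\Lambda_N$ over profiles, $N\ge2$, with the following property. For every $\mu\in O$ on no hyperplane of $\mathcal H$, there are random networks in $\mathcal T$ with at least $N^2/2$ voters whose profiles under $\mu$ are within total variation distance $o(1)$ of $\Lambda_N$ as $N\to\infty$.*

The intuition is that regularity lets us match the expected number of ballots of each kind by adjusting the degrees. This is not enough, because a rule might also exploit the fluctuations of these numbers, which are affected by correlations between neighbors. We hide those fluctuations by randomizing the tree at a larger scale.

*Proof.* Our trees consist of a root and several branches. A *$d$-branch* is a child of the root together with $d-1$ leaves attached to that child. Different branches use disjoint sets of edges, so their ballots are independent. The *histogram* of a set of voters counts their ballots of each kind. By Equation (1), the expected histogram of a $d$-branch is

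$$h_d(\mu)=P(\sqrt d\,\mu)+(d-1)P(\mu).$$

Let $K=|\mathcal B|$. The vectors $h_d(\mu^0)$ span $\mathbb R^{\mathcal B}$, and $h_1(\mu^0)\ne0$. So we can choose $1=d_1<\dots<d_K$ such that the matrix $M_\mu$ with columns $h_{d_i}(\mu)$ is invertible at $\mu^0$. Put $y=\sum_i h_{d_i}(\mu^0)$. By continuity, there are a neighborhood $O$ of $\mu^0$ and an axis-parallel cube $Q$ centered at $y$ such that

$$M_\mu^{-1}x\in[1/2,2]^K\qquad\text{for all }\mu\in O,\ x\in Q.$$

Fix $\mu$ as in the statement, and attach two independent groups of branches to the root.

1. Independently for each $i$, attach a Poisson number of $d_i$-branches, with mean $N^3(M_\mu^{-1}y)_i$.
2. Draw $U$ uniformly from the integer points of $N^2Q$. For each $i$, attach $\lfloor(M_\mu^{-1}U)_i\rfloor$ further $d_i$-branches.

Let $F_1$ and $F_2$ be the histograms of the two groups. Then $F_1$ is independent of $(U,F_2)$. It has mean $N^3y$, and its coordinates have variance $O(N^3)$. Given $U$, the vector $F_2$ has mean $U+O(1)$, and its coordinates have variance $O(N^2)$. Hence

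$$\mathbb E\|F_1-N^3y\|_1=O(N^{3/2}),\qquad \mathbb E\|F_2-U\|_1=O(N). \tag{3}$$

The $1$-branches contribute an independent summand to $F_1$. Its coordinates are independent Poisson variables with means $\Theta(N^3)$, since every ballot has positive probability. By unimodality, shifting a Poisson variable of mean $\lambda$ by one changes its law in total variation by its largest point mass, which is $O(\lambda^{-1/2})$. Also, $U$ is uniform on a box of side $\Theta(N^2)$. Thus, for every integer vector $\xi$,

$$\mathrm{TV}(F_1+\xi,F_1)=O(\|\xi\|_1N^{-3/2}),\qquad \mathrm{TV}(U+\xi,U)=O(\|\xi\|_1N^{-2}). \tag{4}$$

The root has degree at least $\lfloor N^2/2\rfloor$, so it submits $\beta(\mu)$ with probability $1-o(1)$. Let $\eta$ be the histogram of this single ballot. Conditioning on $(U,F_2)$ and applying Equations (3) and (4) gives

$$\mathrm{TV}(F_1+F_2+\eta,\;F_1+U)=O(N^{-1/2}).$$

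Conditioning on $F_1$ instead gives

$$\mathrm{TV}(F_1+U,\;\lfloor N^3y\rfloor+U)=O(N^{-1/2}).$$

The histogram of the whole tree is therefore within $o(1)$ of $\lfloor N^3y\rfloor+U$, whose law does not depend on $\mu$.

Finally, label the voters uniformly at random. Given its histogram, the profile is then a uniformly random ordering of the ballots. Let $\Lambda_N$ be the law of such an ordering with histogram $\lfloor N^3y\rfloor+U$. ∎

The crux is to determine how the irregular points divide the space. At each irregular point some score has mean zero for all degrees. A priori, that score could vary from point to point along a curved hypersurface. The next lemma rules this out.

**Lemma 3.** *The irregular points are contained in the union of the mirrors and finitely many subspaces of codimension at least two.*

*Proof.* For a finite sequence of real numbers, which we call a *word*, define

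$$I(\emptyset;t)=1,\qquad I(x_1,\dots,x_p;t)=\int_0^t x_1\varphi(sx_1)\,I(x_2,\dots,x_p;s)\,ds. \tag{5}$$

This expression is odd in each letter $x_i$. By Lemma 4 in Appendix A, every score has a finite expansion

$$u_f(t\mu)=\sum_j c_j\,I\big(\ell_{j,1}(\mu),\dots,\ell_{j,p_j}(\mu);t\big), \tag{6}$$

where the $\ell_{j,i}$ are linear forms and the constants $c_j$ do not depend on $\mu$ or $t$. By expanding a basis of the space of scores, we may take all the forms from one finite set $\mathcal L$. Put $\mathcal L'=\{\ell\pm\ell':\ell,\ell'\in\mathcal L\}$, and note that $\mathcal L'$ contains $2\ell$ for each $\ell\in\mathcal L$.

Let $\mu$ be irregular. Then some nonzero score $f$ satisfies $u_f(\sqrt d\,\mu)=0$ for all $d\ge1$. Let $L$ be the common kernel of the forms in $\mathcal L'$ that vanish at $\mu$. We have $\mu\in L$, and there are finitely many possibilities for $L$. We claim that $u_f$ vanishes on $L$.

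In Equation (6), discard the terms that have a zero letter. Replace each remaining letter by its absolute value, moving its sign into the coefficient. Then group the terms with equal words. By Lemma 5, the sequences $(I(\omega;\sqrt d))_{d\geq1}$, for distinct words $\omega$ with positive letters, are linearly independent. Hence the signed coefficients in each group sum to zero.

Now take $\mu'\in L$ close to $\mu$. Every form in $\mathcal L'$ has the same sign (positive, negative, or zero) at $\mu'$ as at $\mu$. The discarded terms, the signs, and the grouping are therefore the same at $\mu'$, and so $u_f(\mu')=0$. Since $u_f$ is analytic, the claim follows.

As $f\ne0$, the subspace $L$ is proper. If it is a hyperplane, Lemma 6 shows that the reflection in $L$ negates $f$, so $L$ is a mirror. Otherwise it has codimension at least two. ∎

We can now derive the general impossibility result.

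**Theorem 1.** *For every format and every choice of variances, each query that is recoverable on $\mathcal T$ is determined by the arrangement of mirrors.*

*Proof.* Take a rule that recovers $q$, and a regular point $\mu^0$. Let $O$ and $\Lambda_N$ be given by Lemma 2. For almost every $\mu\in O$, the rule converges in probability to $q(\mu)$ uniformly over $\mathcal T$. It therefore does so on the random trees of Lemma 2, and hence on profiles drawn from $\Lambda_N$. Since $\Lambda_N$ does not depend on $\mu$, these values $q(\mu)$ coincide.

Thus $q$ is flat at every regular point. By Lemma 1, the mirrors form a finite arrangement. By Lemma 3 and Fact 1, $q$ is a.e. constant on each of its chambers. ∎

In particular, no format, however detailed, makes a ratio $(\mu_a-\mu_b)/(\mu_b-\mu_c)$ recoverable for distinct $a,b,c$.

## 6 Equal Variance

Assume throughout this section that $\nu_a=\nu$ for all $a$.

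The reflection in a gap hyperplane $H_{S,T}$ has a simple form. For $a\in S\cup T$, let $a'$ be the other member of whichever of $S$ and $T$ contains $a$, with $a'=a$ if that set is a singleton. Then

$$(Rx)_a=\begin{cases}2\bar x_{S\cup T}-x_{a'}&a\in S\cup T,\\ x_a&\text{otherwise.}\end{cases} \tag{7}$$

Indeed, this linear map fixes $H_{S,T}$ pointwise and negates its normal $\mathbf 1_S/|S|-\mathbf 1_T/|T|$.

Say that $S$ *sweeps* $T$ in a ranking if every member of $S$ precedes every member of $T$. By Equation (7), $R$ exchanges the cone in which $S$ sweeps $T$ with the cone in which $T$ sweeps $S$. This suggests the following rule.

**The sweep rule.** For each gap hyperplane $H_{S,T}$, count the votes in which $S$ sweeps $T$, and subtract the number in which $T$ sweeps $S$. Declare $\bar\mu_S>\bar\mu_T$ if this margin exceeds $n^{3/4}$, declare $\bar\mu_S<\bar\mu_T$ if it is below $-n^{3/4}$, and declare equality otherwise. The rule is anonymous and does not use $\nu$.

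**Theorem 2.** *Suppose that the ballots are complete rankings and that $D(n)=o(\log n)$. The following are equivalent for a query $q$.*

1. *$q$ is recoverable on $\mathcal G_D$.*
2. *$q$ is recoverable on $\mathcal T$.*
3. *$q$ is determined by the gap order.*

*Moreover, on $\mathcal G_D$ the sweep rule is accurate in the limit for the gap order at every $\mu$.*

*Proof.* Statement 1 implies statement 2 because $\mathcal T\subseteq\mathcal G_D$.

**Nothing beyond the gap order is recoverable.** By Lemma 1, each mirror is the kernel of a nonzero form $(x_a-x_b)-(x_c-x_d)$ with $a\neq b$ and $c\ne d$. Every such kernel is a gap hyperplane. By Theorem 1, statement 2 implies statement 3.

**The gap order is recoverable.** Fix $H_{S,T}$, with reflection $R$. Let $C$ be the open cone in which $S$ sweeps $T$. Let $\ell(x)$ be the signed distance of $x$ from $H_{S,T}$, oriented so that $\ell>0$ on $C$. The margin is $\sum_v f(Y_v)$, where $f=\mathbf 1_C-\mathbf 1_{RC}$.

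Since $\|Rx-t\mu\|^2=\|x-t\mu\|^2+4t\,\ell(x)\ell(\mu)$, we have

$$u_f(t\mu)=\int_C\gamma(x-t\mu)\big(1-e^{-2t\ell(x)\ell(\mu)}\big)\,dx. \tag{8}$$

If $\ell(\mu)=0$, the expected margin is zero.

If $\ell(\mu)>0$, the integrand is positive. Restrict the integral to a fixed closed ball in $C$, and use $\|x-t\mu\|^2/2\le\|x\|^2+t^2\|\mu\|^2$. This gives a constant $c=c(\mu)>0$ such that $u_f(t\mu)\ge c\,e^{-t^2\|\mu\|^2}$ for all $t\ge1$. By Equation (1) and Jensen's inequality, the expected margin is at least

$$c\sum_v e^{-d_v\|\mu\|^2}\ \ge\ c\,n\,e^{-D(n)\|\mu\|^2}\ =\ n^{1-o(1)}.$$

The case $\ell(\mu)<0$ is symmetric.

The ballots of two distinct nonadjacent voters are independent, and $|f|\le1$. The variance of the margin is thus at most $n(1+D(n))$. By Chebyshev's inequality, the margin is within $n^{3/4}$ of its mean except with probability at most $(1+D(n))/\sqrt n=o(1)$.

A union bound over the gap hyperplanes proves the claim about the sweep rule. If $q$ is determined by the gap order, we recover it by returning its a.e. value on the chamber that the sweep rule reports (and anything if no chamber is reported). So statement 3 implies statement 1. ∎

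**Corollary 1.** *Under the assumptions of Theorem 2, the following hold both on $\mathcal G_D$ and on $\mathcal T$.*

1. *For $1\le s<m$, the ranking of all committees of size $s$ by total quality is recoverable if and only if $\min(s,m-s)\le2$.*
2. *For distinct $a,b,c$ and $0<\theta<1$, the sign of $\theta\mu_a+(1-\theta)\mu_b-\mu_c$ is recoverable if and only if $\theta=1/2$.*

*Proof.* A hyperplane that is not a gap hyperplane cuts some chamber of the gap arrangement into two nonempty open parts. So the sign of a nonzero linear form is recoverable if and only if its kernel is a gap hyperplane. This proves the second claim.

For the first, cancel the common members of two committees. What remains is a comparison of $j$ alternatives with $j$ others, which is recoverable if and only if $j\le2$. The values of $j$ that occur are $1,\dots,\min(s,m-s)$. ∎

For example, the vectors $(0,1,4,10,12,x)$ with $16.5\le x\le17.5$ all have the same gap order. Yet the committee with qualities $\{1,4,x\}$ overtakes the one with qualities $\{0,10,12\}$ at $x=17$.

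The sweep rule learns about gaps from the mistakes of the voters. Well-connected voters make too few mistakes, and the threshold in Theorem 2 turns out to be exact.

**Theorem 3.** *Suppose that the ballots are complete rankings and that $\limsup_n D(n)/\log n>0$. A query is recoverable on the uniformly weighted networks in $\mathcal G_D$ if and only if it is determined by the ranking.*

*Proof.* Sufficiency follows from the result of Procaccia et al. [2015] quoted in Section 4.

For necessity, choose $c>0$ with $D(n)\ge2c\ln n$ for infinitely many $n$. For each large such $n$, take a $d$-regular circulant graph with $d$ even and $c\ln n\le d\le2c\ln n$. Put $\delta=\nu\sqrt{8/c}$. If all qualities differ by more than $\delta$, a given voter misorders a given pair with probability at most $e^{-d\delta^2/(4\nu^2)}\le n^{-2}$. With probability $1-o(1)$, every voter then submits the true ranking.

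Hence, for each ranking $\sigma$, a recoverable query $q$ is a.e. constant on the open set $\Omega_\sigma$ of vectors that have ranking $\sigma$ and whose entries differ by more than $\delta$. The class contains $\mathcal T$, so Theorem 2 shows that $q$ is also a.e. constant on each chamber of the gap arrangement. Each such chamber with ranking $\sigma$ is an open cone, and therefore meets $\Omega_\sigma$. The constants on these chambers are thus all equal. ∎

The information about gaps also depends on the very bottom of the ballot.

**Theorem 4.** *Suppose that voters submit top-$k$ ballots and that $D(n)=o(\log n)$. A query is recoverable on $\mathcal G_D$ (equivalently, on $\mathcal T$) if and only if it is determined by the hyperplanes of*

- *types I, II, and III, when $k=m-1$;*
- *types I and II, when $k=m-2$;*
- *type I, when $1\le k\le m-3$.*

The proof appears in Appendix B. In terms of what can be recovered exactly, a ballot that leaves three alternatives unranked is thus no better than a plurality ballot.

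## 7 Unequal Variance

Procaccia et al. [2015] show that recovery of the ranking is robust to unknown, unequal variances. Our last result says that nothing else is, even when the variances are known to be nearly equal.

**Theorem 5.** *Suppose that the ballots are complete rankings, and fix $\epsilon>0$. There is a single rule that recovers $q$ on $\mathcal T$ for every choice of $(\nu_a^2)_{a\in A}\in[1,1+\epsilon]^A$ if and only if $q$ is determined by the ranking.*

The idea is that changing the variances moves every mirror except those of type I.

*Proof.* Sufficiency follows from the result quoted in Section 4.

For necessity, assume without loss of generality that $\epsilon\le1$. Choose variances in $[1,1+\epsilon]$ such that the numbers $s_{ab}=(\nu_a^2+\nu_b^2)^{1/2}$ differ for different unordered pairs. The ratio of any two of them then lies in $(1/2,2)\setminus\{1\}$.

For these variances, the unit normals of $\{x_a=x_b\}$ represent the forms $\pm(x_a-x_b)/s_{ab}$. By Lemma 1, each mirror is the kernel of a nonzero form

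$$\frac{x_a-x_b}{s_{ab}}-\frac{x_c-x_d}{s_{cd}}.$$

If $\{a,b\}=\{c,d\}$, the mirror has type I. Otherwise, some alternative occurs only in the first pair and another occurs only in the second. The absolute ratio of their coefficients lies in $(1/2,2)\setminus\{1\}$. In the equation of a gap hyperplane, the absolute ratio of two nonzero coefficients is $1/2$, $1$, or $2$. Hence these mirrors have only hyperplanes of type I in common with the gap arrangement.

By Theorem 2, applied with all variances equal to one, $q$ is flat off the gap hyperplanes. By Theorem 1, applied with the variances chosen above, $q$ is flat off their mirrors. So within the chamber of a fixed ranking, $q$ can fail to be flat only on finitely many intersections of two distinct hyperplanes. Fact 1 completes the proof. ∎

## 8 Discussion

We conclude with three comments on the scope of the results.

**Known degrees.** The obstacle in Theorem 2 is ignorance of the degrees. Suppose that the weights are uniform, the average degree is bounded, and the rule is told $\nu$ and the degree distribution. By Chebyshev's inequality, the fraction of voters who prefer $a$ to $b$ concentrates around

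$$\frac1n\sum_v\Phi\Big(\sqrt{d_v/2}\,\frac{\mu_a-\mu_b}{\nu}\Big).$$

This is a known increasing function of $\mu_a-\mu_b$, and its slope on bounded intervals is bounded away from zero uniformly in $n$. Inverting it recovers every gap. It would therefore suffice to ask the voters, anonymously, how many people they talked to.

**Exact and approximate recovery.** Our characterizations ignore null sets of quality vectors, and they concern convergence to the exact answer. The proof links points of a chamber through a chain of locally indistinguishable instances. It does not show that any two points of the chamber can be confused directly. Bounding how far apart two indistinguishable vectors can be would quantify the unavoidable loss in choosing between committees. We leave this open.

**Other noise distributions.** The impossibility results apply to any rule that must handle a family of noise distributions containing the Gaussian ones considered here. For a single known non-Gaussian distribution, however, averaging changes the shape of the noise as well as its scale, and our expansion does not apply. It would be interesting to know whether some such distribution makes ratios of gaps recoverable.

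## A Proof of Lemmas

**Lemma 4.** *Let $f$ be constant on the chambers of an arrangement $\mathcal H$ in a Euclidean space. Then $u_f(t\mu)$ has a finite expansion of the form (6), with constants and linear forms that do not depend on $\mu$ or $t$.*

*Proof.* We use induction on the dimension. In dimension zero, $u_f$ is constant.

In positive dimension, each jump $f_H$ is constant on the chambers of the arrangement $\{H\cap H':H'\in\mathcal H\setminus\{H\}\}$ in $H$. Let $\Pi_H$ be the orthogonal projection onto $H$, and define $u_{f_H}$ using the standard Gaussian on $H$. Convolving Equation (2) with $\gamma$, which factors over $H$ and its normal line, gives

$$\nabla u_f(x)=\sum_{H\in\mathcal H}z_H\,\varphi(\langle z_H,x\rangle)\,u_{f_H}(\Pi_Hx).$$

Integrating along the ray through $\mu$, we obtain

$$u_f(t\mu)=u_f(0)+\sum_{H\in\mathcal H}\int_0^t\langle z_H,\mu\rangle\,\varphi(s\langle z_H,\mu\rangle)\,u_{f_H}(s\Pi_H\mu)\,ds.$$

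Expand $u_{f_H}(s\Pi_H\mu)$ by the induction hypothesis. By Equation (5), the integral prepends the letter $\langle z_H,\mu\rangle$ to each word. ∎

**Lemma 5.** *The sequences $(I(\omega;\sqrt d))_{d\ge1}$, where $\omega$ ranges over words with positive letters (including the empty word), are linearly independent over $\mathbb R$.*

*Proof.* We proceed in three steps.

**From integer degrees to all scales.** Let $g(t)$ be a finite linear combination of the functions $I(\omega;t)$, with words of length at most $p$. Suppose that $g(\sqrt d)=0$ for all $d\ge1$.

Each $I(\omega;\cdot)$ is entire. In the sector $|\arg t|\le\pi/4$ we have $|\varphi(tx)|\le1$ for real $x$, so integration along rays gives $|I(\omega;t)|\le C_\omega|t|^{|\omega|}$. Thus $g(\sqrt\zeta)/(1+\zeta)^p$ is bounded and holomorphic on $\operatorname{Re}\zeta>0$.

The zeros $\zeta_j$ of a nonzero function of this kind satisfy the Blaschke condition $\sum_j\operatorname{Re}\zeta_j/(1+|\zeta_j|^2)<\infty$. The positive integers violate this condition, so $g\equiv0$. It remains to show that the functions $I(\omega;\cdot)$ are linearly independent.

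**Antiderivatives of Gaussians.** Let $\mathbb K$ be the field of meromorphic functions generated over $\mathbb R$ by $t$ and the functions $e^{\lambda t^2}$, $\lambda\in\mathbb R$. It is closed under differentiation. We claim that a finite sum $\sum_x c_x\,x\varphi(tx)$, over distinct $x>0$ and with real $c_x$, has an antiderivative in $\mathbb K$ only if every $c_x$ is zero.

Suppose otherwise. Then $\Psi(t)=\sum_xc_x(1-\Phi(tx))$ belongs to $\mathbb K$. Let $x_0$ be the smallest $x$ with $c_x\neq0$. As $t\to+\infty$,

$$\Psi(t)=c_{x_0}\big(1-\Phi(tx_0)\big)\big(1+O(e^{-\kappa t^2})\big)$$

for some $\kappa>0$.

Every nonzero element of $\mathbb K$ is a quotient of finite sums of terms of the form (polynomial)$\,\cdot\, e^{\lambda t^2}$. Keeping the largest exponent in the numerator and the denominator, we can write it as $r(t)e^{\lambda t^2}(1+O(e^{-\kappa' t^2}))$, with $r$ a nonzero rational function and $\kappa'>0$.

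Comparing the two expressions for $\Psi$ forces $\lambda=-x_0^2/2$. It also shows that the Mills ratio $(1-\Phi(s))/\varphi(s)$ has the same asymptotic series at infinity as a rational function. That series is $\sum_{j\ge0}(-1)^j(2j-1)!!\,s^{-2j-1}$, which diverges for every $s$. The expansion of a rational function converges for large $s$. This contradiction proves the claim.

**Independence over $\mathbb K$.** This step is the argument of Deneufchâtel et al. [2011, Theorem 1]. Suppose there is a nontrivial finite relation $\sum_\omega r_\omega(t) I(\omega;t)=0$ with $r_\omega\in\mathbb K$. Choose one that minimizes the maximum word length $p$ and, subject to that, the number of words of length $p$. Clearly $p\ge1$.

After dividing, we may assume that some word $x_0\omega_0$ of length $p$, with first letter $x_0$, has coefficient $1$. Differentiating the relation gives

$$\sum_\omega\Big(r_\omega'+\sum_x r_{x\omega}\,x\varphi(tx)\Big)I(\omega;t)=0.$$

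Here a word $\omega$ of length $p$ has coefficient $r'_\omega$, which vanishes for $\omega=x_0\omega_0$. By minimality, every coefficient of the new relation is zero. In particular, $r_\omega$ is a real constant whenever $|\omega|=p$. The coefficient of $\omega_0$ now gives

$$-r_{\omega_0}'=\sum_xr_{x\omega_0}\,x\varphi(tx),\qquad r_{x_0\omega_0}=1,$$

contradicting the previous step. ∎

**Lemma 6.** *If $f$ is a score and $u_f$ vanishes on a hyperplane $L$, then $f\circ R=-f$ a.e., where $R$ is the reflection in $L$.*

*Proof.* Put $g=f+f\circ R$ and $u=u_g=u_f+u_f\circ R$. Use coordinates $(y,s)$, where $y\in L$ and $s$ is the signed distance from $L$. Write $u=\sum_{j\ge0}a_j(y)s^j$. We have $a_0=0$ by assumption, and $a_1=0$ because $u$ is even in $s$.

The function $g$ is invariant under positive scaling, so $\mathbb E[g(x+\sqrt\tau Z)]=u(x/\sqrt\tau)$. The left side solves the heat equation $\partial_\tau=\frac12\Delta$. At $\tau=1$, this yields $\Delta u+\langle x,\nabla u\rangle=0$. Comparing coefficients of $s^j$ gives

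$$(j+2)(j+1)\,a_{j+2}=-\Delta_ya_j-\langle y,\nabla_ya_j\rangle-ja_j.$$

By induction every $a_j$ vanishes. Hence $u\equiv0$, and $g=0$ a.e. ∎

## B Truncated Ballots

*Proof of Theorem 4.* The case $k=m-1$ is Theorem 2, so assume $k\le m-2$.

**Sufficiency.** The analysis based on Equation (8) applies to any nonempty open cone $C$ on one side of the hyperplane, provided that the ballot determines membership in both $C$ and $RC$.

For the hyperplane $x_a=x_b$, let $C$ be the cone in which $a$ is ranked first. Then $RC$ is the cone in which $b$ is ranked first, so this works for every $k\ge1$.

For a hyperplane $H_{S,T}$ of type II and $k=m-2$, use the sweep cones. Exchanging the last two alternatives of a ranking does not change which two members of $S\cup T$ come first. Hence the ballot determines whether either set sweeps the other.

**Necessity.** By Lemma 1, every mirror is a gap hyperplane. Consider $H_{S,T}$, and put $B=S\cup T$ and $s=|B|$. By Theorem 1, it suffices to show that $H_{S,T}$ is not a mirror when $s\in\{3,4\}$ and $m-k\ge s-1$. Let $R$ be its reflection, and let $f$ be a score with $f\circ R=-f$ a.e.

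Take $a\in B$ and $b\notin B$. By Equation (7), $R(\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}})$ has $s+1$ nonzero coordinates. So $R$ maps $\{x_a=x_b\}$ to a hyperplane outside $\mathcal H$, and Lemma 1 gives $\{x_a=x_b\}\notin J(f)$.

In other words, $f$ is unchanged when a member of $B$ is exchanged with an adjacent nonmember in a ranking. Such exchanges connect all rankings that induce the same orders on $B$ and on $A\setminus B$. Thus $f$ depends only on these two orders.

Fix the order on $A\setminus B$, which $R$ preserves. Let $g$ be the resulting function of the order on $B$. By Equation (7),

$$g(b_1,\dots,b_s)=-g(b_s',\dots,b_1'). \tag{9}$$

We may evaluate $g$ by placing $B$ at the bottom of the ranking. Since $m-k\ge s-1$, the ballot does not record the order of the last $s-1$ alternatives. Hence $g$ is invariant under permutations of its last $s-1$ arguments. By Equation (9), it is also invariant under permutations of its first $s-1$ arguments.

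Because $s\ge3$, these two families include every adjacent transposition. Thus $g$ is constant, and Equation (9) makes it zero. This holds for every order on $A\setminus B$, so $f=0$, and $H_{S,T}$ is not a mirror. ∎
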